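\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\gd}{\mathfrak{n}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\epr}{\hfill$\diamondsuit$}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Proj}{Proj}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
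\newtheorem{remark}{Remark}[section]

\title{A Multilevel Screening Approach for Solving\\ Robust Convex Quadratic Programs and Its Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex quadratic programs with $m$ constraints, each subject to ellipsoidal uncertainty. Evaluating one such constraint at one point is a nonconvex trust-region subproblem (TRS), which can be solved to accuracy $\eps$ with about $\eps^{-1/2}$ matrix-vector products. We determine the cost of solving the whole robust program in high dimension: up to logarithmic factors, $m\,\eps^{-5/6}+\eps^{-5/2}$ products are necessary and sufficient, for every $m$. In comparison, the online first-order approach to robust optimization uses about $m\,\eps^{-5/2}$ products, and placing a TRS solver inside an optimal method for minimizing a maximum of convex functions leads to $m\,\eps^{-7/6}+\eps^{-5/2}$. Our algorithm checks the full list of constraints only to accuracy about $\eps^{1/3}$ at individual iterates, and it reserves higher accuracy for averages of many iterates. Our lower bounds hold for all randomized adaptive algorithms with exact matrix-vector products.
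\end{abstract}

\section{Introduction}\label{sec:intro}

This paper studies \emph{robust convex quadratic programs} (QPs) with ellipsoidal uncertainty, written in the form
\begin{equation}\label{eq:rqp}
\Opt:=\min_{x\in\R^d}\Big\{f(x):=\max_{1\le i\le m}f_i(x):~\|x\|\le1\Big\},\qquad
f_i(x):=\max_{u\in\R^n}\big\{h_i(x,u):~\|u\|\le 1\big\},
\end{equation}
where
\[
h_i(x,u):=\|r_i(x,u)\|^2+g_i^\top x+c_i,\qquad
r_i(x,u):=A_{i0}x+a_{i0}+\sum_{k=1}^n u_k(A_{ik}x+a_{ik}).
\]
The inequality $f_i(x)\le0$ says that a convex quadratic constraint holds for all data in an ellipsoid. We scale the problem so that $\|g_i\|\le1$, $|c_i|\le1$, and $\|r_i(x,u)\|\le1$ whenever $\|x\|,\|u\|\le1$. An \emph{$\eps$-solution} is a point $x$ of the unit ball with $f(x)\le\Opt+\eps$.

We measure work in matrix-vector products. The data $g_i,c_i$ are given. One \emph{product} takes an index $i$ and vectors $x,u,v$, and returns
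\begin{equation}\label{eq:oracle}
r_i(x,u),\qquad \nabla_x\big[v^\top r_i(x,u)\big],\qquad \nabla_u\big[v^\top r_i(x,u)\big].
\end{equation}
Two products give the value and the gradient of $h_i$. A product takes $O(N)$ arithmetic operations, where $N$ bounds the dimensions and the number of nonzero entries in the data of one constraint.

Problem~\eqref{eq:rqp} is one of the basic models of robust optimization. Ben-Tal and Nemirovski \cite{BN98} and El Ghaoui and Lebret \cite{EL97} show that it can be written as a semidefinite program (SDP). Because these SDPs are expensive at large scale, later work treats \eqref{eq:rqp} directly, by alternating between updates of $x$ and searches for a bad $u$ in each constraint \cite{BHKM15,HKK18,MB09}. For fixed $x$, the search for the worst $u$ is a nonconvex \emph{trust-region subproblem} (TRS). Hazan and Koren \cite{HK16} give the first linear-time algorithm for the TRS. Ho-Nguyen and K{\i}l{\i}n\c{c}-Karzan \cite{HKK17} show that one eigenvalue computation and one run of accelerated gradient descent solve it with $O(\eps^{-1/2}\log n)$ products; see also \cite{CD18,WX17}.

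Robust convex QPs are a stated motivation of \cite{HKK17}. The suggestion there is that an algorithm for \eqref{eq:rqp} should take cheap steps towards solving each TRS rather than solve it completely. The resulting online first-order method \cite{HKK18} performs $O(\eps^{-2})$ iterations, and each iteration still computes an extreme eigenvector for every constraint. If the Lanczos method is run to accuracy $\eps$, this amounts to $\tO(m\,\eps^{-5/2})$ products. The earlier method of Ben-Tal et al.\ \cite{BHKM15} solves a nominal QP and $m$ TRSs in each of about $\eps^{-2}$ iterations.

One may also regard \eqref{eq:rqp} as the minimization of a maximum of $m$ Lipschitz convex functions. With exact values and subgradients, this takes $\tO(m\,\eps^{-2/3}+\eps^{-2})$ evaluations by results of Carmon et al.\ \cite{CJJS21} and Asi et al.\ \cite{ACJJS21}, and this number is optimal \cite{CJJS21}. Even if we grant that these methods tolerate errors of order $\eps$, they lead to $\tO(m\,\eps^{-7/6}+\eps^{-5/2})$ products. To our knowledge, this is the best bound suggested by the literature. It multiplies an optimal number of evaluations by the optimal cost of one evaluation.

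We show that this bound can be improved, and we determine by how much. Our contributions are the following.
\begin{enumerate}[(i)]
\item In Section~\ref{sec:upper}, we give a randomized algorithm that finds an $\eps$-solution of \eqref{eq:rqp} with
\begin{equation}\label{eq:main}
\tO\big(m\,\eps^{-5/6}+\eps^{-5/2}\big)
\end{equation}
products and $\tO(N)$ arithmetic operations per product (Theorem~\ref{thm:upper}). When $m$ is large, the total work per constraint is therefore that of solving about $\eps^{-1/3}$ TRSs to accuracy $\eps$.

\item In Section~\ref{sec:single}, we show that $\Omega(\eps^{-5/2})$ products are necessary even when $m=1$ (Theorem~\ref{thm:single}). Hence a method with $O(\eps^{-2})$ iterations must, on average, pay the price of an eigenvalue computation in each iteration.

\item In Section~\ref{sec:many}, we show that $\Omega(m\,\eps^{-5/6})$ products are also necessary (Theorem~\ref{thm:many}). Thus \eqref{eq:main} is optimal up to logarithmic factors for all $m$ (Corollary~\ref{cor:tight}). The hard instances have dimensions polynomial in $m/\eps$.
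\end{enumerate}

Our algorithm borrows two known ideas. Sampling constraints and doubling the weights of the violated ones is due to Clarkson \cite{Cla95}, and reweighting is combined with stochastic gradient steps in \cite{CHW12}. Pulling stochastic iterates towards an anchor point is used for variance reduction in \cite{AM22,CJST19}. The new ingredient is the way in which violations are detected. We test the average of the iterates over each dyadic time interval, with an error inversely proportional to the length of the interval. A small but persistent violation is then caught by a few accurate tests, and a large one by a cheap test.

Our first lower bound is a short argument based on the Gaussian conditioning of Braverman et al.\ \cite{BHSW20}. It is close in spirit to the bound for principal component analysis of Simchowitz et al.\ \cite{SER18}. The second one scatters the links of a chain among the $m$ constraints, as in \cite{CJJS21}, and it uses the Krylov simulation and moment matching ideas of Chewi et al.\ \cite{CDLLN23}. These tools do not combine directly. The functions in \cite{CJJS21} hide a link by being constant near the query point, whereas $r_i$ is affine in $x$, so that its behavior anywhere can be probed at any time. Moreover, an algorithm may study each matrix at length in advance. We construct instances in which such preparation is useless: each link can be recognized only after the previous one has been found, and only by a new Krylov computation.

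\emph{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $t_+:=\max\{t,0\}$. The unit ball of $\R^d$ is $\bB$, and $\Proj$ is the projection onto it. The notation $\tO$ hides factors polylogarithmic in $m$, $n$, $1/\eps$ and the inverse failure probability. The \emph{distance} between probability laws is the total variation distance. If one law has density $\cL$ with respect to another, their distance is $\E(1-\cL)_+$, where the expectation is taken under the latter. The density of $N(0,\Sigma)$ is $\gd_\Sigma$.

\section{Low-Complexity Solution of Robust Convex QPs}\label{sec:upper}

We first give an algorithm for convex feasibility problems whose constraints can be evaluated to a chosen accuracy. We then explain how the TRS supplies such evaluations, and finally we count the products.

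\subsection{Multilevel Screening}\label{sec:screening}

Let $\phi_1,\dots,\phi_m$ be convex $1$-Lipschitz functions on $\bB$. We look for a point at which all of them are nearly nonpositive, and we access them as follows.

\begin{condition}\label{cond:eval}
Given $i$, $x\in\bB$ and $\gamma\in(0,1]$, we can compute an affine function $\ell$ such that $\|\nabla\ell\|\le1$, $\ell\le\phi_i$ on $\bB$, and $\ell(x)\ge\phi_i(x)-\gamma$.
\end{condition}

We call this computation a \emph{$\gamma$-evaluation} of $\phi_i$ at $x$, and we call $\ell(x)$ the \emph{estimate}. Put $B:=\lceil\log_2m\rceil+24$, let $K\ge2B$ be a power of two, and set
\[
\delta:=K^{-1/2},\qquad \eta:=K^{-3/2},\qquad \rho:=K^{-2}.
\]
A \emph{dyadic interval} is a subset of $\{1,\dots,2K\}$ of the form $\{(a-1)2^l+1,\dots,a2^l\}$ with integers $a\ge1$, $l\ge0$.

\begin{algo}\label{alg:main}
Start with $x_0=z=0$ and weights $w_1=\dots=w_m=1$. In round $j=1,\dots,2K$ do the following.
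\begin{enumerate}[1.]
\item Repeat $K^2$ times: record $z$, draw $i$ with probability proportional to $w_i$, and let $\ell$ be an $\eta$-evaluation of $\phi_i$ at $z$. Put $g:=\nabla\ell$ if $\ell(z)>0$ and $g:=0$ otherwise, and update
\[
z\leftarrow\Proj\big((1-\rho)z+\rho x_{j-1}-\eta g\big).
\]
Let $x_j$ be the average of the $K^2$ points recorded in this round.
\item Perform a $\delta$-evaluation of every $\phi_i$ at $x_j$. \emph{Accept} round $j$ if no estimate exceeds $8B\delta$. Say that $i$ \emph{fails on} $\{j\}$ if its estimate exceeds $\delta$.
\item For each dyadic interval $I$ with $|I|\ge2$ that ends at $j$, let $I^*$ be the set of accepted rounds in $I$. If $I^*\ne\emptyset$, perform a $(\delta/|I|)$-evaluation of every $\phi_i$ at $y_I:=|I^*|^{-1}\sum_{k\in I^*}x_k$. Say that $i$ \emph{fails on} $I$ if its estimate exceeds $\delta/|I^*|$.
\item Double $w_i$, once, if $i$ fails on some interval $I$ ending at $j$ such that $w_i$ was not doubled in an earlier round of $I$.
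\end{enumerate}
Return the average $\bar x$ of the points $x_j$ from the accepted rounds, or $0$ if there are none.
\end{algo}

Let $w_i^j$ be the weights used in round $j$, and define
\[
W^j:=\sum_iw_i^j,\qquad e_j:=\frac1{W^j}\sum_i w_i^j\,\phi_i(x_j)_+ .
\]
The first lemma shows that the points $x_j$ move slowly and have small weighted violations.

\begin{lemma}\label{lem:steps}
Suppose that some $x^*\in\bB$ satisfies $\phi_i(x^*)\le0$ for all $i$. Then $\sum_j\|x_j-x_{j-1}\|^2\le24$ in every run, and $\E\sum_je_j\le8\delta$.
\end{lemma}
\begin{proof}
Consider a step of round $j$ from $z$ to $z^+$. Let $v:=\ell(z)_+$ and $y:=(1-\rho)z+\rho x_{j-1}$. Since $\ell(x^*)\le0$, we have $g^\top(z-x^*)\ge v$, and hence $g^\top(y-x^*)\ge v-2\rho$. Using $\rho\le\eta$, we get
\begin{align*}
\|z^+-x^*\|^2&\le\|y-x^*\|^2-2\eta v+5\eta^2\\
&=(1-\rho)\|z-x^*\|^2+\rho\|x_{j-1}-x^*\|^2-\rho(1-\rho)\|z-x_{j-1}\|^2-2\eta v+5\eta^2.
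\end{align*}
By convexity, the sums of $\rho\|z-x^*\|^2$ and $\rho\|z-x_{j-1}\|^2$ over round $j$ are at least $\|x_j-x^*\|^2$ and $\|x_j-x_{j-1}\|^2$, respectively. We add the inequalities of all $2K^3$ steps. Both $\|z-x^*\|^2$ and $\|x_j-x^*\|^2$ telescope, which leaves
\[
2\eta\sum_{\text{steps}}v+\frac12\sum_j\|x_j-x_{j-1}\|^2\le2\|x^*\|^2+10K^3\eta^2\le12 .
\]
This proves the first claim, and it also gives $\sum v\le6/\eta$.

In a step of round $j$, the conditional expectation of $v$ given the past is at least $\sum_i(w_i^j/W^j)\phi_i(z)_+-\eta$. Each function $(\phi_i)_+$ is convex, so $\E\sum_je_j\le6\rho/\eta+2K\eta=8\delta$.
\end{proof}

\begin{lemma}\label{lem:weights}
If $\sum_je_j\le16\delta$, then every weight is doubled fewer than $B$ times.
\end{lemma}
\begin{proof}
Suppose that $w_i$ is doubled in round $j$ because $i$ fails on $I$. Estimates never exceed true values, so convexity gives $\sum_{k\in I}\phi_i(x_k)_+>\delta$. Also $w_i^k=w_i^j$ for all $k\in I$. The increase in $w_i$ is therefore at most $\delta^{-1}\sum_{k\in I}w_i^k\phi_i(x_k)_+$. By the rule in Step~4, the intervals responsible for different doublings of $w_i$ are disjoint. Summing over these intervals and then over $i$ yields
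\[
W^{j+1}\le m+\sum_{k\le j}W^ke_k/\delta .
\]
By induction, $W^{j+1}\le m\prod_{k\le j}(1+e_k/\delta)\le me^{16}<2^B$.
\end{proof}

\begin{theorem}\label{thm:screening}
Suppose that Condition~\ref{cond:eval} holds and that $\max_i\phi_i(x^*)\le0$ for some $x^*\in\bB$. With probability at least $1/2$, the output of Algorithm~\ref{alg:main} satisfies
\[
\max_i\phi_i(\bar x)\le\big(4B\log_2(2K)+9B^2\big)K^{-3/2}.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:steps} and Markov's inequality, $\sum_je_j\le16\delta$ with probability at least $1/2$. Assume this, so that Lemma~\ref{lem:weights} applies.

We first show that at least $K$ rounds are accepted. Let $j\le2K-B$ be a rejected round, and choose $i$ with $\phi_i(x_j)>8B\delta$. There is a round $k\in\{j+1,\dots,j+B\}$ in which $w_i$ is not doubled. Then $i$ does not fail on $\{k\}$, so $\phi_i(x_k)\le2\delta$ and $\|x_k-x_j\|\ge7B\delta$. By the Cauchy--Schwarz inequality,
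\[
\sum_{l=j+1}^{j+B}\|x_l-x_{l-1}\|^2\ge49B/K .
\]
By Lemma~\ref{lem:steps}, the left-hand sides for all $j$ add up to at most $24B$. Hence at most $K/2+B\le K$ rounds are rejected.

Now fix $i$ and remove the rounds in which $w_i$ is doubled. The remaining rounds form at most $B$ intervals, and each of these is a disjoint union of at most $2\log_2(2K)$ dyadic intervals. Let $I$ be one of these dyadic intervals, and suppose that it contains an accepted round. We use the notation $I^*,y_I$ also when $|I|=1$. The index $i$ does not fail on $I$, because otherwise $w_i$ would be doubled in the last round of $I$. Thus $|I^*|\,\phi_i(y_I)\le2\delta$. Each removed round $j$ that is accepted has $\phi_i(x_j)\le9B\delta$. The point $\bar x$ is the weighted average of the points $y_I$, with weights $|I^*|$, and of these points $x_j$, with weights $1$. The weights add up to at least $K$, and the result follows from convexity.
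\end{proof}

\subsection{Discussion of Condition~\ref{cond:eval} and the TRS}\label{sec:trs}

For problem~\eqref{eq:rqp}, Condition~\ref{cond:eval} follows from the TRS algorithm of \cite[Section 2.3]{HKK17}. We recall the argument in the form that we need. An affine map that is bounded by $1$ on the unit ball has a linear part of norm at most $1$. Therefore $\|\nabla_xh_i(x,u)\|\le3$ for $\|x\|,\|u\|\le1$, and $f_i$ is convex and $3$-Lipschitz on $\bB$, with values in $[-2,3]$.

\begin{lemma}\label{lem:trs}
Let $\sigma\in\R$, $\phi_i:=(f_i-\sigma)/3$ and $\beta\in(0,1/2)$. A $\gamma$-evaluation of $\phi_i$ can be computed, with failure probability at most $\beta$, using $O(\gamma^{-1/2}\log(n/\beta))$ products.
\end{lemma}
\begin{proof}
Fix $x$. The function $q(u):=-h_i(x,u)$ has quadratic part $u^\top Qu$ with $-I\preceq Q\preceq0$, and a multiplication by $Q$ takes $O(1)$ products. Within the stated budget, the Lanczos method finds a unit vector $e$ with $e^\top Qe\le\lambda_{\min}(Q)+\gamma$ with probability at least $1-\beta$ \cite{KW92}. Put $\lambda:=e^\top Qe-\gamma$ and $\tilde q(u):=q(u)+\lambda(1-\|u\|^2)$. This function is convex, it is at most $q$ on the ball, and it equals $q$ on the sphere. Accelerated gradient descent \cite{Nes83} finds a point $u$ of the ball with $\tilde q(u)\le-f_i(x)+\gamma$ in $O(\gamma^{-1/2})$ iterations.

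The line $u+te$ meets the sphere at parameters $t_-\le0\le t_+$ with $|t_-t_+|\le1$. Along this line, $\tilde q$ has leading coefficient $\gamma$. Hence one of the two intersection points $\bar u$ satisfies $q(\bar u)=\tilde q(\bar u)\le\tilde q(u)+\gamma$. Take $\ell$ to be the linearization of $(h_i(\cdot,\bar u)-\sigma)/3$ at $x$.
\end{proof}

\subsection{Complexity of Solving Robust Convex QPs}\label{sec:complexity}

\begin{theorem}\label{thm:upper}
Let $\eps,\beta\in(0,1/2)$. With probability at least $1-\beta$, an $\eps$-solution of \eqref{eq:rqp} can be found with $\tO(m\,\eps^{-5/6}+\eps^{-5/2})$ products and $\tO\big(N(m\,\eps^{-5/6}+\eps^{-5/2})\big)$ arithmetic operations.
\end{theorem}
\begin{proof}
Let $K\ge2B$ be the least power of two for which the bound of Theorem~\ref{thm:screening} is at most $\eps/9$. Then $K=\tO(\eps^{-2/3})$. Suppose first that all evaluations succeed.

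Given a level $\sigma$, we apply Algorithm~\ref{alg:main} to $\phi_i=(f_i-\sigma)/3$. If $\sigma\ge\Opt$, then $f(\bar x)\le\sigma+\eps/3$ with probability at least $1/2$. We estimate every $f_i(\bar x)$ from below within $\eps/3$, and we \emph{confirm} the level if no estimate exceeds $\sigma+\eps/3$. A confirmed level comes with a point satisfying $f(\bar x)\le\sigma+2\eps/3$. After $k$ repetitions, a level $\sigma\ge\Opt$ remains unconfirmed with probability at most $2^{-k}$. We bisect $[-2,3]$ down to length $\eps/3$, moving the upper endpoint at confirmed levels and the lower endpoint otherwise. This gives an $\eps$-solution with probability at least $1-\beta/2$ after $\tO(1)$ runs.

By Lemma~\ref{lem:trs}, Step~1 uses $\tO(K^3\eta^{-1/2})=\tO(K^{15/4})$ products in one run. There are $2K/2^l$ dyadic intervals of length $2^l$, so Steps~2 and~3 use
\[
\tO\Big(m\sum_{l\ge0}\frac{2K}{2^l}\Big(\frac{2^l}{\delta}\Big)^{1/2}\Big)=\tO(mK^{5/4})
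\]
products. Confirmation uses $\tO(m\,\eps^{-1/2})$ products. Sampling, averaging, projecting and the TRS solver add $\tO(N)$ operations per product.

Finally, we take the failure probability in Lemma~\ref{lem:trs} to be $\beta/2$ divided by the total number of evaluations. With probability at least $1-\beta/2$, the computation then agrees with one in which each failed evaluation is replaced by a correct one.
\end{proof}

\begin{remark}\label{rem:general}
Theorem~\ref{thm:screening} does not use the quadratic structure. If a $\gamma$-evaluation costs $O(\gamma^{-a})$ for a fixed $a\in[0,1)$, the same count gives a total cost of $\tO(m\,\eps^{-(2+a)/3}+\eps^{-2-a})$. For $a=0$, this is the bound of \cite{ACJJS21,CJJS21}, obtained here without their acceleration scheme. \epr
\end{remark}

\section{Optimality of Our Complexity Bound}\label{sec:lower}

In this section, an algorithm may choose each product adaptively and at random, and it may perform arbitrary computations between products. We use random instances, so we may fix the random seed of the algorithm. We assume throughout that $\eps$ is smaller than a suitable absolute constant, and $o(1)$ refers to $\eps\to0$, uniformly in $m$.

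\subsection{Form of the Instances and Summary of Probabilistic Tools}\label{sec:tools}

The decision variable will be a symmetric matrix $X$ with $\|X\|_F\le1$.

\begin{observation}\label{obs:form}
Let $\cA$ be a known affine map into the symmetric $n\times n$ matrices, with $\|\cA(X)\|\le2$ for $\|X\|_F\le1$. Let $0\preceq Y\preceq I$ be unknown. The constraint with
\[
r_i(X,u)=\tfrac15\big(3I+\cA(X)-Y\big)u,\qquad g_i=0,\qquad c_i=-\tfrac9{25}
\]
satisfies our scaling assumptions, and a product \eqref{eq:oracle} can be computed from two multiplications by $Y$. Moreover, $f_i(X)=(6\lambda+\lambda^2)/25$, where $\lambda:=\lambda_{\max}(\cA(X)-Y)\in[-3,2]$. In particular, $\lambda\le\eps$ implies $f_i(X)\le\eps$, and $f_i(X)\le2\eps$ implies $\lambda\le9\eps$.
\end{observation}

It thus suffices to count multiplications by the unknown matrices, which we call \emph{queries}. The list of queries and answers is the \emph{transcript}. We use the following standard facts.
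\begin{enumerate}[(F1)]
\item For $a\le b$, the singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt a+t$ of $\sqrt b$ with probability at least $1-2e^{-t^2/2}$ \cite[Theorem II.13]{DS01}.
\item A $1$-Lipschitz function of a uniform unit vector in $\R^k$ exceeds its mean by $t$ with probability at most $2e^{-ckt^2}$, where $c>0$ is absolute (L\'evy's inequality).
\item If $z$ is a uniform unit vector in $\R^p$ and $Z:=pzz^\top-I$, then $\E Z=0$ and $\E\langle C,Z\rangle^2\le2\|C\|_F^2$ for every matrix $C$.
\item For $L\le k-4$, the first $L$ coordinates of a uniform vector of length $\sqrt k$ in $\R^k$ are within distance $2(L+3)/(k-L-3)$ of $N(0,I_L)$ \cite{DF87}. The distance between $N(0,S)$ and $N(0,I)$ is at most $\frac32\|S-I\|_F$ \cite{DMR18}.
\end{enumerate}

\subsection{A Single Robust Constraint}\label{sec:single}

\begin{theorem}\label{thm:single}
There are instances of \eqref{eq:rqp} with $m=1$ and dimensions $\eps^{-O(1)}$ such that any algorithm that finds an $\eps$-solution of each of them with probability at least $1/2$ needs $\Omega(\eps^{-5/2})$ products.
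\end{theorem}
\begin{proof}
Let $k:=\lfloor(18\eps)^{-2}\rfloor$, $\gamma:=k^{-1/2}$ and $n:=\lfloor k^{5/4}/12\rfloor$. Let $G$ be a standard Gaussian $(n-k)\times n$ matrix, and let $P$ be the projector onto its kernel. We apply Observation~\ref{obs:form} with $Y:=G^\top G/(9n)$ and $\cA(X):=\gamma I-X$.

By (F1) with $t=k/(4\sqrt n)$, with probability $1-o(1)$ the nonzero eigenvalues of $Y$ lie in $[k^2/(144n^2),1]\subseteq[\gamma,1]$. On this event the instance is valid, and $X=\gamma P$ shows that $\Opt\le0$. Every $\eps$-solution then satisfies $\gamma I-X-Y\preceq9\eps I\preceq(\gamma/2)I$. Taking the inner product with $P$ gives
\begin{equation}\label{eq:corr}
\langle X,P\rangle\ge\sqrt k/2 .
\end{equation}

Consider an algorithm with $T:=\lfloor n/201\rfloor$ queries $v_1,\dots,v_T$, which we may take to be orthonormal. We give it $Gv_t$ as well as $G^\top Gv_t$. Let $V_t$ be the span of the first $t$ queries, and let $W_t:=GV_t$. After $t$ queries, the algorithm knows exactly the restrictions of $G$ to $V_t$ and of $G^\top$ to $W_t$. These are adaptively chosen linear measurements of a Gaussian matrix. Hence the remaining block $G_t:V_t^\perp\to W_t^\perp$ is conditionally standard Gaussian (cf.\ \cite{BHSW20}). Its kernel is a uniformly random $k$-dimensional subspace of $V_t^\perp$. Let $P_t$ be the projector onto this kernel.

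If $Gy=0$, then the component of $y$ in $V_t^\perp$ lies in the kernel of $G_t$, and so it equals $P_ty$. Therefore $Pv_{t+1}=PP_tv_{t+1}$, and $\E\|Pv_{t+1}\|^2\le k/(n-t)$. For the same reason, $\tr(PP_T)=k-\sum_t\|Pv_t\|^2$. It follows that
\[
\E\|P-P_T\|_F^2=2\sum_t\E\|Pv_t\|^2\le\frac{2Tk}{n-T}\le\frac k{100}.
\]
The output $X$ is determined by the information received, and its nuclear norm is at most $\sqrt n$. Thus $\E|\langle X,P_T\rangle|\le k\sqrt n/(n-T)=o(\sqrt k)$. We conclude that $\E|\langle X,P\rangle|\le(1/10+o(1))\sqrt k$, so \eqref{eq:corr} has probability at most $1/5+o(1)$. Since $T=\Omega(\eps^{-5/2})$, the theorem follows.
\end{proof}

\subsection{Additional Robust Constraints}\label{sec:many}

We now construct instances in which $K\approx\eps^{-2/3}$ special constraints must be found one after another. Finding each of them will require $L\approx\eps^{-1/6}$ new queries to a constant fraction of all the constraints. From here on, the parameters are
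\[
K:=\lfloor(84\eps)^{-2/3}\rfloor-1,\quad s:=(K+1)^{-1/2},\quad\delta:=2s,\quad L:=\lfloor\delta^{-1/2}/10\rfloor,\quad D:=4L+1 .
\]
We assume that $M:=m-1\ge2K$, and we set $T:=\lfloor MKL/16\rfloor=\Theta(m\,\eps^{-5/6})$.

Let $H:=m/\eps$, $p:=\lceil H^{C_0}\rceil$ and $n:=p^3$. We call a quantity \emph{moderate} if it is at most $H^C$, and \emph{negligible} if it is at most $H^Cp^{-c}$, where $C,c>0$ are absolute constants that do not depend on $C_0$. The numbers $K,L,D,T$ and $1/\eps$ are moderate. We choose the absolute constant $C_0$ last, so large that all negligible quantities below are at most $1/H$.

We identify $\R^n$ with $\R^p\otimes\R^p\otimes\R^p$. For $v\in\R^n$, let $v_{(1)},v_{(2)},v_{(3)}$ be its three unfoldings into $p\times p^2$ matrices. We call a unit vector \emph{flat} if each unfolding has spectral norm at most $3/\sqrt p$.

\begin{observation}\label{obs:flat}
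A uniform unit vector in a subspace of $\R^n$ of moderate codimension is flat, except with negligible probability.
\end{observation}
\begin{proof}
Generate the vector by projecting and normalizing a standard Gaussian vector. Except with negligible probability, the unfoldings of the Gaussian vector have norm at most $2p$ by (F1), the discarded component has length at most $p/2$, and the projection has length at least $0.9p^{3/2}$.
\end{proof}

All unknown matrices will have the same spectrum, which comes from the next lemma.

\begin{lemma}\label{lem:cheb}
There are distinct numbers $\lambda_0=0$ and $\lambda_1,\dots,\lambda_D\in[\delta,1]$, and a vector $\Delta\in\R^{D+1}$, such that $\Delta_0=1/4$, $\sum_{a\ge1}|\Delta_a|\le3/4$, and $\sum_a\Delta_aq(\lambda_a)=0$ for every polynomial $q$ of degree at most $4L$.
\end{lemma}
\begin{proof}
Let $C$ be the Chebyshev polynomial of degree $4L$ for the interval $[\delta,1]$, and let $\lambda_1,\dots,\lambda_D$ be the points of this interval where $|C|=1$. Lagrange interpolation gives $q(0)=\sum_{a\ge1}\omega_aq(\lambda_a)$. The coefficients $\omega_a$ alternate in sign, as do the values $C(\lambda_a)$. Hence
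\[
\sum_{a\ge1}|\omega_a|=|C(0)|\le\Big(\frac{1+\sqrt\delta}{1-\sqrt\delta}\Big)^{4L}\le e^{10L\sqrt\delta}\le3 .
\]
Take $\Delta_a:=-\omega_a/4$ for $a\ge1$.
\end{proof}

Choose integers $n_0:=\lceil\eps n\rceil$ and $n_a\ge(|\Delta_a|+\eps)n$ for $a\ge1$ that add up to $n$. This is possible because $D\eps=o(1)$. Put $\mu_a:=n_a/n$ and $\nu:=\mu+\Delta$. Both $\mu$ and $\nu$ are probability vectors with entries at least $\eps$.

The \emph{null law} $\sN$ is the orthogonally invariant law of a symmetric matrix $Y$ that has eigenvalue $\lambda_a$ with multiplicity $n_a$. Let $P_a$ denote the spectral projectors of $Y$. For a unit vector $b$, let $w(Y,b):=(\|P_ab\|^2)_{a=0}^D$. Under $\sN$, this vector has the Dirichlet density proportional to $\prod_aw_a^{n_a/2-1}$, and its mean is $\mu$. Define
\begin{equation}\label{eq:psi}
\psi(w):=\prod_a\Big(1-\frac{\Delta_a}{w_a}\Big)^{n_a/2-1}\quad\text{if }\|w-\nu\|_\infty\le\frac2p,\qquad\psi(w):=0\quad\text{otherwise}.
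\end{equation}
The \emph{planted law} $\sP_b$ has density proportional to $\psi(w(Y,b))$ with respect to $\sN$. Multiplication by $\psi$ translates the Dirichlet density by $\Delta$ and then truncates it. The normalizing constant is therefore at most $1$, and the density of $\sP_b$ is at least $\psi(w(Y,b))$. Both laws are invariant under orthogonal maps that fix $b$. Under $\sP_b$ we always have $\|P_0b\|^2\ge1/4$.

We can now describe the instance. The variable $X$ is a symmetric $p\times p$ matrix, and
\[
\cA(X):=X\otimes I\otimes I-I\otimes X\otimes I .
\]
Draw independent uniform unit vectors $z_0,\dots,z_K,\theta_1,\dots,\theta_K\in\R^p$, and put $b_j:=z_{j-1}\otimes z_j\otimes\theta_j$. Draw distinct indices $\pi(1),\dots,\pi(K)\in\{1,\dots,M\}$ uniformly. Given these, draw independently $Y_{\pi(j)}\sim\sP_{b_j}$ for $j\le K$, and $Y_i\sim\sN$ for the other indices. Constraint $i\le M$ is the one of Observation~\ref{obs:form} with $Y=Y_i$. The last constraint is $f_m(X):=s-z_0^\top Xz_0$, so the algorithm knows $z_0$.

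The next lemma shows that the planted constraints form a chain from $z_0$ to $z_K$.

\begin{lemma}\label{lem:chain}
Except with negligible probability, every $\eps$-solution $X$ satisfies $z_K^\top Xz_K\ge s/2$.
\end{lemma}
\begin{proof}
We first show that $\Opt\le\eps$. Let $J$ be the projector onto the span of $z_0,\dots,z_K$, and let $X^*:=sJ$. Then $\|X^*\|_F\le1$, $f_m(X^*)=0$, and $\cA(X^*)\preceq s\Pi$, where $\Pi:=J\otimes(I-J)\otimes I$. The projector $\Pi$ has rank at most $(K+1)p^2$, and $\Pi b_j=0$ for all $j$.

Fix $Y=Y_i$ and a unit vector $v$ in the range of $\Pi$. By invariance, $\|P_0v\|$ has the same law as $\|P_0v'\|$, where $v'$ is an independent uniform unit vector in $\R^n$, or in $b_j^\perp$ if $i=\pi(j)$. Its mean square is at most $n_0/(n-1)$. By (F2), it exceeds $2\sqrt\eps$ with probability $e^{-\Omega(\eps p^3)}$. We take a union bound over $i$ and over a $\frac12$-net of size at most $5^{(K+1)p^2}$. Except with negligible probability, $\|P_0\Pi\|\le4\sqrt\eps$ for all $i$. Since $Y\succeq2s(I-P_0)$, every unit vector $v$ then satisfies
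\[
v^\top\cA(X^*)v\le2s\|\Pi P_0v\|^2+2s\|(I-P_0)v\|^2\le32s\eps+v^\top Yv .
\]
As $32s\le1$, Observation~\ref{obs:form} gives $\Opt\le\eps$.

Now let $X$ be an $\eps$-solution, so that $f(X)\le2\eps$, and let $t_j:=z_j^\top Xz_j$. Consider $Y=Y_{\pi(j)}$ and $w_0=\|P_0b_j\|^2\ge1/4$. The kernel of $Y$ contains the unit vector
\[
u:=P_0b_j/\sqrt{w_0}=\sqrt{w_0}\,b_j+\sqrt{1-w_0}\,b',
\]
where $b'$ is a uniform unit vector in $b_j^\perp$. By Observation~\ref{obs:flat}, we may assume that $b'$ is flat for every $j$. Then $\|\cA(X)b'\|\le6/\sqrt p$ whenever $\|X\|_F\le1$. Also $b_j^\top\cA(X)b_j=t_{j-1}-t_j$. Therefore
\[
9\eps\ge u^\top(\cA(X)-Y)u\ge w_0(t_{j-1}-t_j)-12/\sqrt p,
\]
which gives $t_j\ge t_{j-1}-40\eps$. Since $t_0\ge s-2\eps$, we obtain $t_K\ge s-42K\eps\ge s/2$.
\end{proof}

The main step is to show that a planted matrix cannot be recognized quickly, even after long preparation. Let $z,z',\theta$ be independent uniform unit vectors in $\R^p$. A \emph{two-phase tester} is a randomized procedure that makes at most $T$ queries to a matrix $Y$, is then told $z$ and $z'$, and finally makes at most $L$ further queries.

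\begin{lemma}\label{lem:hide}
Consider two experiments. In the first, $Y\sim\sN$ is independent of $(z,z')$. In the second, $Y\sim\sP_{z\otimes z'\otimes\theta}$. For every two-phase tester, the two joint laws of $z$, $z'$ and the transcript are at negligible distance.
\end{lemma}

We prove Lemma~\ref{lem:hide} in Appendices~\ref{app:moments} and~\ref{app:ratio}. The first phase is uninformative because the tester does not know where to look. The second is uninformative because $L$ queries see only low moments of the spectral weights, and $\Delta$ does not change these moments.

\begin{theorem}\label{thm:many}
Let $m\ge2K+1$. An algorithm that makes at most $T$ queries finds an $\eps$-solution of the random instance above with probability $o(1)$. In particular, $\Omega(m\,\eps^{-5/6})$ products are necessary.
\end{theorem}
\begin{proof}
We divide a run into stages. Stage~$1$ starts at the beginning. Stage $j$ ends, and stage $j+1$ starts, as soon as $Y_{\pi(j)}$ has answered $L$ queries made during stage $j$.

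We compare the real experiment with an \emph{ideal} one, in which $\pi$ and $z_0,\dots,z_K$ have the same law, but all $M$ matrices are initially drawn independently from $\sN$. When stage $j$ ends, we redraw $Y_{\pi(j)}$ from the law $\E_\theta\sP_{z_{j-1}\otimes z_j\otimes\theta}$ conditioned on the answers that this matrix has given so far. If those answers have likelihood zero under this law, we leave the matrix unchanged.

Let $\cL_j$ be the likelihood ratio, planted to null, of the answers given by $Y_{\pi(j)}$ up to the end of stage $j$, or up to the end of the run if that comes first. It is a function of $z_{j-1},z_j$ and of these queries and answers, and it does not depend on the rule by which the queries were chosen. Every other answer has the same condit ional law in the two experiments. Hence the real law of $(\pi,z_0,\dots,z_K,\text{transcript})$ has density $\prod_j\cL_j$ with respect to the ideal law, and the distance between the two laws is
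\begin{equation}\label{eq:hybrid}
\E_{\rm ideal}\Big(1-\prod_j\cL_j\Big)_+\le\sum_j\E_{\rm ideal}(1-\cL_j)_+ .
\end{equation}
In the ideal experiment, nothing that happens before stage $j$ starts depends on $z_{j-1}$ or $z_j$. Until stage $j$ ends, the rest of the experiment therefore acts on $Y_{\pi(j)}$ as a two-phase tester with $(z,z')=(z_{j-1},z_j)$. The $j$th term in \eqref{eq:hybrid} is the distance in Lemma~\ref{lem:hide} for this tester. Thus \eqref{eq:hybrid} is negligible.

It remains to analyze the ideal experiment. There, we may draw $\pi(j)$ at the start of stage $j$. It is uniform on at least $M/2$ indices, and it does not affect the queries until the stage ends. In $ML/4$ queries, at most $M/4$ indices are queried $L$ times. So, conditionally on the past, with probability at least $1/2$ the stage does not end within $ML/4$ queries. If all $K$ stages end within $T$ queries, this happens for fewer than $K/4$ of them. By Hoeffding's inequality, the probability of this event is at most $e^{-K/8}$.

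If stage $K$ does not end, the output equals the output $X$ of the experiment in which $Y_{\pi(K)}$ is never redrawn. This $X$ is independent of $z_K$. By (F3), $\E(z_K^\top Xz_K)^2\le(p+2)/p^2$, so $z_K^\top Xz_K\ge s/2$ has negligible probability. Consequently, in the real experiment the output satisfies this inequality with probability $o(1)$. Lemma~\ref{lem:chain} completes the proof.
\end{proof}

\begin{corollary}\label{cor:tight}
For every $m\ge1$ and all sufficiently small $\eps$, finding an $\eps$-solution of \eqref{eq:rqp} with probability at least $1/2$ requires $\Omega(m\,\eps^{-5/6}+\eps^{-5/2})$ products in the worst case, already in dimensions polynomial in $m/\eps$. In these dimensions, Theorem~\ref{thm:upper} is optimal up to a factor polylogarithmic in $m/\eps$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:single} holds for every $m$, because its constraint can be repeated. If $m\le2K$, then $m\,\eps^{-5/6}\le\eps^{-5/2}$. Otherwise, Theorem~\ref{thm:many} applies as well.
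\end{proof}

\begin{remark}
The lower bounds concern the high-dimensional regime. When $d$ or $n$ is small compared with $1/\eps$, cutting-plane methods or direct TRS solvers can use fewer products. We have not tried to optimize the logarithmic factors or the exponent $C_0$. \epr
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{AM22} A.~Alacaoglu and Y.~Malitsky. Stochastic variance reduction for variational inequality methods. In \emph{COLT}, 2022.

\bibitem{ACJJS21} H.~Asi, Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. Stochastic bias-reduced gradient methods. In \emph{NeurIPS}, 2021.

\bibitem{BHKM15} A.~Ben-Tal, E.~Hazan, T.~Koren, and S.~Mannor. Oracle-based robust optimization via online learning. \emph{Oper. Res.}, 63, 2015.

\bibitem{BN98} A.~Ben-Tal and A.~Nemirovski. Robust convex optimization. \emph{Math. Oper. Res.}, 23, 1998.

\bibitem{BHSW20} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. In \emph{COLT}, 2020.

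\bibitem{CD18} Y.~Carmon and J.~C. Duchi. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. In \emph{NeurIPS}, 2018.

\bibitem{CJJS21} Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. In \emph{COLT}, 2021.

\bibitem{CJST19} Y.~Carmon, Y.~Jin, A.~Sidford, and K.~Tian. Variance reduction for matrix games. In \emph{NeurIPS}, 2019.

\bibitem{CDLLN23} S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan. Query lower bounds for log-concave sampling. In \emph{FOCS}, 2023.

\bibitem{Cla95} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42, 1995.

\bibitem{CHW12} K.~L. Clarkson, E.~Hazan, and D.~P. Woodruff. Sublinear optimization for machine learning. \emph{J. ACM}, 59, 2012.

\bibitem{DS01} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.

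\bibitem{DMR18} L.~Devroye, A.~Mehrabian, and T.~Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.

\bibitem{DF87} P.~Diaconis and D.~Freedman. A dozen de Finetti-style results in search of a theory. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 23, 1987.

\bibitem{EL97} L.~El~Ghaoui and H.~Lebret. Robust solutions to least-squares problems with uncertain data. \emph{SIAM J. Matrix Anal. Appl.}, 18, 1997.

\bibitem{HK16} E.~Hazan and T.~Koren. A linear-time algorithm for trust region problems. \emph{Math. Program.}, 158, 2016.

\bibitem{HKK17} N.~Ho-Nguyen and F.~K{\i}l{\i}n\c{c}-Karzan. A second-order cone based approach for solving the trust-region subproblem and its variants. \emph{SIAM J. Optim.}, 27, 2017. arXiv:1603.03366.

\bibitem{HKK18} N.~Ho-Nguyen and F.~K{\i}l{\i}n\c{c}-Karzan. Online first-order framework for robust convex optimization. \emph{Oper. Res.}, 66, 2018.

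\bibitem{KW92} J.~Kuczy\'nski and H.~Wo\'zniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. \emph{SIAM J. Matrix Anal. Appl.}, 13, 1992.

\bibitem{MB09} A.~Mutapcic and S.~Boyd. Cutting-set methods for robust convex optimization with pessimizing oracles. \emph{Optim. Methods Softw.}, 24, 2009.

\bibitem{Nes83} Y.~Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Math. Dokl.}, 27, 1983.

\bibitem{SER18} M.~Simchowitz, A.~El~Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{STOC}, 2018.

\bibitem{WX17} J.~Wang and Y.~Xia. A linear-time algorithm for the trust region subproblem based on hidden convexity. \emph{Optim. Lett.}, 11, 2017.

\end{thebibliography}

\appendix

\section{Working with Matched Moments}\label{app:moments}

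This appendix treats the second phase of Lemma~\ref{lem:hide}. Put $n_a':=n_a-T$, and let $\sN'$ be the orthogonally invariant law with eigenvalues $\lambda_a$ of multiplicities $n'_a$. Define
\[
\psi'(w):=\prod_a\Big(1-\frac{\Delta_a}{w_a}\Big)^{n'_a/2-1}\quad\text{if }\|w-\nu\|_\infty\le\frac1p,\qquad\psi'(w):=0\quad\text{otherwise}.
\]

\begin{lemma}\label{lem:moments}
Fix a unit vector $b$ and a procedure that makes at most $L$ queries to $Y\sim\sN'$. Let $\cL':=\E[\psi'(w(Y,b))\mid\text{transcript}]$. Then $\E(1-\cL')_+$ is negligible.
\end{lemma}
\begin{proof}
Let $\kappa:=\E\psi'(w(Y,b))$, and let $\sP'$ be the law with density $\psi'(w(Y,b))/\kappa$. The number $\kappa$ equals the probability under $\sN'$ that $\|w-\mu\|_\infty\le1/p$. The coordinates of $w$ have variance $O(p^{-3})$, so $1-\kappa$ is negligible. The law of $w$ under $\sP'$ is within distance $1-\kappa$ of the law of $w+\Delta$ under $\sN'$. By Lemma~\ref{lem:cheb}, the two laws of the vector of moments
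\[
\tau_k:=\sum_aw_a\lambda_a^k,\qquad0\le k\le4L,
\]
are therefore at negligible distance. Since $(1-\cL')_+\le(1-\kappa)+(1-\cL'/\kappa)_+$, it suffices to prove the same for the transcripts.

Let $\xi_1,\dots,\xi_L$ be independent standard Gaussian vectors. We claim that, under both laws, the transcript can be simulated by the same randomized procedure from the Gram matrix of the vectors
\begin{equation}\label{eq:krylov}
Y^kb,\quad Y^k\xi_l\qquad(0\le k\le L,~1\le l\le L).
\end{equation}
This is a version of the Krylov simulation of \cite{CDLLN23}. By invariance, we may answer the queries with $OYO^\top$, where $O$ is a uniformly random orthogonal map fixing $b$. We sample $O$ gradually, on a subspace $S$ that is initially spanned by $b$. If a query $v$ has a nonzero component orthogonal to $OS$, the preimage of its direction is uniform in $S^\perp$. We generate this preimage by projecting and normalizing a new $\xi_l$, and we add it to $S$. If $YO^\top v$ then has a nonzero component orthogonal to $S$, we map its direction to an independent uniform direction orthogonal to $OS$, and we add it to $S$ as well. After $t$ queries, $S$ lies in the span of the vectors \eqref{eq:krylov} with $k,l\le t$. All coefficients in this process are determined by their Gram matrix, which proves the claim.

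Choose an orthonormal basis of the $a$th eigenspace whose first vector is $P_ab/\sqrt{w_a}$. In this basis, the projections of $\xi_1,\dots,\xi_L$ form a standard Gaussian $n'_a\times L$ matrix $\Xi_a$. These matrices are independent of each other and of $w$. Let $\gamma_a$ be the first row of $\Xi_a$, and let $S_a:=\Xi_a^\top\Xi_a$. The Gram matrix of \eqref{eq:krylov} is a function of
\begin{equation}\label{eq:stats}
(\tau_k)_{k\le2L},\qquad(S_a)_a,\qquad\Big(\sum_a\sqrt{w_a}\,\lambda_a^k\gamma_a\Big)_{k\le2L}.
\end{equation}

Given $S_a$, the vector $\gamma_a$ is distributed as $S_a^{1/2}$ times the first $L$ coordinates of a uniform unit vector in $\R^{n'_a}$. Moreover, $\E\|S_a/n_a'-I\|_F^2=L(L+1)/n'_a$. By (F4), replacing the $\gamma_a$ with $N(0,I_L)$ vectors independent of everything else changes the law of \eqref{eq:stats} negligibly. After this replacement, and given $w$ and the $S_a$, the last item in \eqref{eq:stats} is a centered Gaussian vector with covariance blocks $\tau_{k+k'}I_L$. The law of \eqref{eq:stats} then depends only on the law of $(\tau_k)_{k\le4L}$, and the lemma follows.
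\end{proof}

\section{Computation of the Likelihood Ratio}\label{app:ratio}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Fix the random seed of the tester. We work in the null experiment, and we write $b:=z\otimes z'\otimes\theta$ with $\theta$ independent of everything else. The density $\cL$ of the planted law of $(z,z',\text{transcript})$ satisfies
\begin{equation}\label{eq:LR}
\cL\ge\E_\theta\,\E\big[\psi(w(Y,b))\mid z,z',\theta,\text{transcript}\big].
\end{equation}
We must show that $\E(1-\cL)_+$ is negligible. Put $\varrho:=p^{1/50}$.

\smallskip
\emph{Step 1: a stronger first phase.}
We answer a first-phase query $v$ with all the vectors $P_av$. This can only increase the distance. The span $V_t$ of the first $t$ answers is invariant under $Y$, and the action of each $P_a$ on it is known. We may thus assume that the $t$th query $q_t$ is a unit vector orthogonal to $V_{t-1}$, and that there are exactly $T$ queries. By invariance, given the first $t$ answers, the restriction of $Y$ to $V_t^\perp$ has the orthogonally invariant law with multiplicities $n_a-t$. In particular, the second phase amounts to at most $L$ queries to a matrix with law $\sN'$ on $V_T^\perp$.

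Let $\alpha_t:=w(Y,q_t)$, and let $E_t$ be the matrix with orthonormal columns $P_aq_t/\sqrt{\alpha_{ta}}$, $0\le a\le D$. As a function of $\alpha_t$, choose an orthogonal matrix $R_t$ with first column $(\sqrt{\alpha_{ta}})_a$. Then $E_tR_t=[q_t,U_t]$. Given the past and $\alpha_t$, the matrix $U_t$ is a uniformly random orthonormal frame orthogonal to $V_{t-1}$ and $q_t$. Write $Q:=[q_1,\dots,q_T]$ and $U:=[U_1,\dots,U_T]$. The columns of $[Q,U]$ are orthonormal. By Observation~\ref{obs:flat}, all columns of $U$ are flat, except with negligible probability.

\smallskip
\emph{Step 2: a good event.}
For $v\in\R^n$, put $v^\flat:=p\,v_{(3)}(z\otimes z')\in\R^p$, so that $\sqrt n\,v^\top b=\sqrt p\,\theta^\top v^\flat$. We apply this map to matrices column by column. With $Z:=pzz^\top-I$ and $Z':=pz'z'^\top-I$, we have
\[
(v^\flat)^\top\tilde v^\flat=v^\top\tilde v+\langle v_{(1)}\tilde v_{(1)}^\top,Z\rangle+\langle v_{(2)}\tilde v_{(2)}^\top,Z'\rangle+\langle v_{(3)}^\top\tilde v_{(3)},Z\otimes Z'\rangle .
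\]
The mean of this expression is $v^\top\tilde v$. If $v$ is flat and $\tilde v$ is a unit vector, each of the three coefficient matrices has Frobenius norm at most $3/\sqrt p$. By (F3), the variance is then at most $(2+2+4)\cdot9/p$.

The pair $(z,z')$ is independent of the first phase. Hence, by the Chebyshev and Markov inequalities, the following bounds hold except with negligible probability:
\begin{equation}\label{eq:good}
\|U^{\flat\top}U^\flat-I\|\le p^{-1/4},\quad\|U^{\flat\top}Q^\flat\|\le p^{-1/4},\quad\|Q^\flat\|_F^2\le\varrho,\quad\max_t\|\alpha_t-\mu\|_\infty\le\frac1p .
\end{equation}
From now on, we fix a first-phase transcript and a pair $(z,z')$ that satisfy \eqref{eq:good}.

\smallskip
\emph{Step 3: factoring $\psi$.}
Let $y_t:=\sqrt n\,E_t^\top b$ and $y:=(y_1,\dots,y_T)$. Define
\[
\Phi:=\Diag(\nu_a/\mu_a),\qquad\Gamma(y):=\prod_t\frac{\gd_\Phi(y_t)}{\gd_I(y_t)} .
\]
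Suppose that $\|y\|\le2\varrho^2$. Let $b^\perp$ be the normalized projection of $b$ onto $V_T^\perp$, and put $w:=w(Y,b)$ and $w':=w(Y,b^\perp)$. We claim that
\begin{equation}\label{eq:factor}
\psi(w)\ge(1-\text{negligible})\,\Gamma(y)\,\psi'(w').
\end{equation}

We may assume that $\|w'-\nu\|_\infty\le1/p$. With $h_a:=\sum_ty_{ta}^2$, we have $n(w_a-w'_a)=h_a-\|y\|^2w'_a$. In particular, $\|w-\nu\|_\infty\le2/p$. On the segment from $w'$ to $w$,
\[
\frac{\partial\log\psi}{\partial w_a}=\Big(\frac{n_a}2-1\Big)\Big(\frac1{w_a-\Delta_a}-\frac1{w_a}\Big)=\frac n2\Big(1-\frac{\mu_a}{\nu_a}+O\Big(\frac1{\eps^2p}\Big)\Big).
\]
We also have $\sum_a(1-\mu_a/\nu_a)\nu_a=0$. Therefore, up to negligible additive errors,
\[
\log\frac{\psi(w)}{\psi(w')}=\frac12\sum_a\Big(1-\frac{\mu_a}{\nu_a}\Big)h_a,\qquad
\log\frac{\psi(w')}{\psi'(w')}=\frac T2\sum_a\log\frac{\mu_a}{\nu_a}.
\]
The two right-hand sides add up to $\log\Gamma(y)$. This proves \eqref{eq:factor}.

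\smallskip
\emph{Step 4: averaging over $\theta$.}
Let $\Lambda(\theta):=\Gamma(y)$ if $\|y\|\le2\varrho^2$, and $\Lambda(\theta):=0$ otherwise. We claim that
\begin{equation}\label{eq:avg}
\E_\theta\Lambda(\theta)\ge1-\text{negligible}.
\end{equation}
We use the rotated coordinates $(\zeta_t,\chi_t):=R_t^\top y_t\in\R\times\R^D$. In these coordinates,
\[
\zeta=\sqrt p\,Q^{\flat\top}\theta,\qquad\chi=\sqrt p\,U^{\flat\top}\theta,\qquad
\Gamma(\zeta,\chi)=\prod_t\frac{\gd_{\Phi_t}(\zeta_t,\chi_t)}{\gd_1(\zeta_t)\,\gd_I(\chi_t)},
\]
where $\Phi_t:=R_t^\top\Phi R_t$. The eigenvalues of $\Phi_t$ lie in $[\eps,1/\eps]$. Its first diagonal entry is
\[
\sigma_t^2=\sum_a\alpha_{ta}\nu_a/\mu_a=1+O\big(1/(\eps p)\big).
\]

Write $\theta=g/\|g\|$ with $g$ standard Gaussian. Let $\hat U:=U^\flat(U^{\flat\top}U^\flat)^{-1/2}$, and define
\[
\chi':=\hat U^\top g,\qquad g':=g-\hat U\chi',\qquad\zeta':=Q^{\flat\top}g' .
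\]
Then $\chi'$ is standard Gaussian and independent of $g'$. Since $\E\|\zeta'\|^2\le\varrho$, except with negligible probability we have $\|\zeta'\|\le\varrho$ and $\big|\|g'\|^2/p-1\big|\le p^{-1/4}$. Fix such a vector $g'$.

If $\|\chi'\|\le\varrho^2$, then \eqref{eq:good} gives $\|(\zeta,\chi)-(\zeta',\chi')\|=O(\varrho^2p^{-1/4})$. Hence $\|y\|\le2\varrho^2$, and the quadratic function $\log\Gamma$ differs at these two points by $O(\varrho^4p^{-1/4}/\eps)$, which is negligible. Furthermore,
\[
\int_{\|\chi'\|\le\varrho^2}\Gamma(\zeta',\chi')\,\gd_I(\chi')\,d\chi'
=\Pr\big(\|\chi''\|\le\varrho^2\big)\prod_t\frac{\gd_{\sigma_t^2}(\zeta'_t)}{\gd_1(\zeta'_t)} .
\]
Here the vectors $\chi''_t$ are independent, and $\chi''_t$ has the law of the last $D$ coordinates of $N(0,\Phi_t)$ given that the first coordinate is $\zeta'_t$. The logarithm of the product is $O((T+\varrho^2)/(\eps p))$. The mean of $\|\chi''\|^2$ is at most a moderate multiple of $\varrho^2$, so the probability differs negligibly from $1$ by Markov's inequality. This proves \eqref{eq:avg}.

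\smallskip
\emph{Step 5: the second phase.}
For each $\theta$ with $\Lambda(\theta)>0$, let $\cL'(\theta)$ be the conditional expectation of $\psi'(w')$ given the second-phase transcript. By \eqref{eq:LR} and \eqref{eq:factor}, $\cL\ge(1-\text{negligible})\,\E_\theta[\Lambda(\theta)\cL'(\theta)]$. Together with \eqref{eq:avg}, this gives
\[
(1-\cL)_+\le\text{negligible}+\frac{\E_\theta\big[\Lambda(\theta)\,(1-\cL'(\theta))_+\big]}{\E_\theta\Lambda(\theta)} .
\]
The function $\Lambda$ does not depend on the second phase. For each $\theta$, Lemma~\ref{lem:moments}, applied on $V_T^\perp$ to the vector $b^\perp$, bounds the expectation of $(1-\cL'(\theta))_+$ over the second phase by the same negligible quantity. Since \eqref{eq:good} fails only with negligible probability, $\E(1-\cL)_+$ is negligible.
\end{proof}

\end{document}
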